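# Analytic Realization of Higher-Order Adjacent Derivatives of Efficient Solution Maps under a Strong Second-Order Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-dimensional parametrized vector optimization problems with analytic data are studied near a well-posed efficient solution satisfying the Mangasarian–Fromovitz and strong second-order conditions. Suppose that the dual of the ordering cone has a base defined by finitely many convex analytic inequalities. We prove that every element of every higher-order adjacent derivative of the efficient solution map is a Taylor coefficient of an analytic arc of efficient solutions. We also compute these derivatives exactly. Among symmetric ordering cones, this realization property holds for all such problems precisely for polyhedral and Lorentz cones. Under the same local conditions, stability results are derived for the solution map and, with further hypotheses, for the weak perturbation map.

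## 1. Introduction

Sensitivity analysis in vector optimization concerns two set-valued maps. The weak perturbation map $S$ assigns to a parameter its weakly minimal values, and the solution map $E$ assigns the decisions that attain them. Higher-order adjacent derivatives [1] are intended to serve as Taylor coefficients of such maps. In general they do not: as $x\mapsto |x|^{3/2}$ shows, a tangent vector may have no continuation to the next order. It is therefore a basic question whether these derivatives are nonempty and describe actual paths of efficient solutions.

In [2], Tanino compared the contingent derivative of the perturbation map with the minimal points of the derivative of the feasible set map. In [3], Kuk et al. treated weak and proper perturbation maps. In [4], Sun and Li considered adjacent derivatives of arbitrary order and their continuity. They assume minicompleteness with respect to a smaller cone, which fails already for the objectives $z^2,(z-1)^2$ on $[-1,2]$, and they do not address nonemptiness. In [5], Luc et al. obtained first-order derivatives of the solution map under an injectivity condition. In [6], Bao and Cao reached order two, assuming semi-derivability of the perturbation map and a value-to-decision error bound. In [7], Hamada et al. proved that efficient sets of unconstrained strongly convex problems are smooth simplices under a rank condition.

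For a single objective, the Mangasarian–Fromovitz and strong second-order conditions give continuity [8], Hölder continuity [9] and first-order directional differentiability [10] of the solution. A constant rank condition gives piecewise smoothness [11]. Without it, even Lipschitz continuity can fail [12].

This paper uses vector versions of these two conditions and a localization hypothesis. No rank condition, strict complementarity or proper efficiency is required. In particular, every efficient solution of a strongly convex problem with a Slater point is covered. For the ordering cones of Definition 2.2, which include polyhedral and Lorentz cones, we prove the following.

* For analytic data, any analytic arc through the reference point that comes within $o(t^m)$ of the graph of $E$, even along one sequence $t\downarrow0$, lies within $O(t^{m+1})$ of an analytic arc contained in that graph (Theorem 3.4).
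* For $C^{2m}$ data, the $m$th-order derivative of $E$ has an exact formula. For $C^{2m+2}$ data, each of its elements continues to order $m+1$ (Theorem 3.5).

These are properties of the whole efficient set. They do not follow from regularity of the individual scalarized solutions. Indeed, for every semialgebraic cone with a nonpolyhedral proper face, we construct a strongly convex problem whose scalarized solutions are polynomial in the weight and the parameter, but for which continuation fails (Theorem 3.8).

Section 2 contains the definitions and assumptions. Section 3 proves the results above. Section 4 treats continuity of the derivatives and the passage from $E$ to $S$.

## 2. Preliminaries

Let $U,Z,Y$ be Euclidean spaces, with closed unit balls denoted by $\mathbb B$. Let $K\subseteq Y$ be a closed convex pointed cone with interior points, and let $K^+$ be its dual cone. Fix $e\in\operatorname{int}K$ and put
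$$\Lambda=\{\lambda\in K^+:\langle\lambda,e\rangle=1\}.$$
For $A\subseteq Y$, the set $\operatorname{Min}_KA$ consists of the $y\in A$ with $A\cap(y-K)=\{y\}$. The set $\operatorname{WMin}_KA$ consists of those with $A\cap(y-\operatorname{int}K)=\emptyset$.

Given a $C^2$ map $f:U\times Z\to Y$ and finitely many $C^2$ functions $g_i$, consider
$$K\text{-minimize } f(x,z)\quad\text{subject to } g_i(x,z)\le0\ \text{ for all } i. \tag{2.1}$$
Let $F(x)$ be the set of feasible values and $S(x)=\operatorname{WMin}_KF(x)$. Let $E(x)$ be the set of feasible $z$ with $f(x,z)\in S(x)$.

An *analytic arc* is a convergent power series in $t$. A *Puiseux arc* is a convergent power series in $t^{1/N}$ for some positive integer $N$. Arcs are considered for small $t\ge0$. Set limits are Painlevé–Kuratowski limits, and $C$ denotes a constant that may change between occurrences.

**Definition 2.1** (see [1]). Let $G$ be a set-valued map and $m\ge1$. Let $\gamma(t)=p_0+tp_1+\dots+t^{m-1}p_{m-1}$, where $p_0\in\operatorname{Graph}G$. The *$m$th-order adjacent derivative* $D^{b(m)}G(\gamma)$ is the map whose graph consists of all $p$ such that
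$$\operatorname{dist}(\gamma(t)+t^mp,\operatorname{Graph}G)=o(t^m)\qquad(t\downarrow0).$$
Requiring this only along some sequence defines the *contingent derivative* $D^{(m)}G(\gamma)$. We say that $p$ is *realized* if $\operatorname{Graph}G$ contains an analytic arc $\gamma(t)+t^mp+O(t^{m+1})$.

**Definition 2.2.** The cone $K$ is *admissible* if, for a suitable choice of $e$, the set $\Lambda$ is defined by finitely many inequalities $\varphi_l\le0$ with $\varphi_l$ convex and analytic on $Y$. That choice of $e$ is then used.

Polyhedral cones and Lorentz cones $\{(y_0,y'):y_0\ge\|y'\|\}$ are admissible.

Write $\zeta=(x,z)$. Fix $\bar\zeta=(\bar x,\bar z)\in\operatorname{Graph}E$, and put $\bar y=f(\bar\zeta)$ and $I=\{i:g_i(\bar\zeta)=0\}$. For $\pi=(\lambda,\mu)\in\Lambda\times\mathbb R^I_+$, let
$$L(\zeta,\pi)=\langle\lambda,f(\zeta)\rangle+\sum_{i\in I}\mu_ig_i(\zeta).$$

**Definition 2.3.** The pair $(\zeta,\pi)$ is an *$\varepsilon$-KKT pair* if
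$$\|\nabla_zL(\zeta,\pi)\|\le\varepsilon,\qquad g_i(\zeta)\le\varepsilon^2,\qquad \mu_ig_i(\zeta)\ge-\varepsilon^2\quad(i\in I).$$
When $\varepsilon=0$, we call $\zeta$ a *KKT point with weight $\lambda$*. The set of KKT points is denoted by $\Sigma$, and the set of multipliers $\pi$ at $\bar\zeta$ by $\Pi$.

We use the following assumptions.

**(A1)** There is $d_0$ with $\nabla_zg_i(\bar\zeta)d_0<0$ for all $i\in I$.

**(A2)** For every $\pi\in\Pi$, the matrix $\nabla^2_{zz}L(\bar\zeta,\pi)$ is positive definite on $\{d:\nabla_zg_i(\bar\zeta)d=0\text{ whenever }\mu_i>0\}$.

**(A3)** If $x_n\to\bar x$, $z_n$ is feasible for $x_n$, and $\operatorname{dist}(f(x_n,z_n),\bar y-K)\to0$, then $z_n\to\bar z$.

Under (A1), the multiplier rule [13] gives $\operatorname{Graph}E\subseteq\Sigma$ near $\bar\zeta$, and $\Pi$ is nonempty and compact. The well-posedness condition (A3) serves only to exclude distant competitors. Statements below that concern only $\Sigma$ need $\bar\zeta\in\Sigma$ rather than $\bar\zeta\in\operatorname{Graph}E$.

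**Remark 2.4.** Suppose that $\nabla^2_{zz}\langle\lambda,f\rangle\succeq\sigma\,\mathrm{Id}$ for all $\lambda\in\Lambda$ and some $\sigma>0$. Suppose also that the $g_i$ are convex in $z$ and have a Slater point at $\bar x$. Then (A1)–(A3) hold at every $\bar z\in E(\bar x)$. The first two are immediate. For $\pi\in\Pi$, the third follows from
$$\langle\lambda,f(x_n,z_n)\rangle\ge L(x_n,z_n,\pi)\ge\langle\lambda,\bar y\rangle+\tfrac\sigma2\|z_n-\bar z\|^2-o(1)(1+\|z_n-\bar z\|).$$
For nonconvex problems, (3.1) below shows that (A1) and (A2) imply (A3) once $z$ is restricted to a small ball about $\bar z$.

The following form of the curve selection lemma will be used.

**Lemma 2.5** (see [14]). *Let $A\subseteq\{(t,v):t>0\}$ be defined by finitely many equations and inequalities that are analytic near $(0,\bar v)$. If $(0,\bar v)\in\operatorname{cl}A$, there is a Puiseux arc with $v(0)=\bar v$ and $(t,v(t))\in A$ for all small $t>0$.*

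## 3. Higher-Order Adjacent Derivatives of the Solution Map

We begin with an estimate of a type known in scalar optimization [8, 9]. Its proof uses the standard exponential convexification of the Lagrangian.

**Lemma 3.1.** *Assume (A1) and (A2). There are $\sigma,C>0$ and a closed ball $\Omega$ about $\bar z$ such that the following hold for $\zeta=(x,z)$ near $\bar\zeta$, $x'$ near $\bar x$, and small $\varepsilon\ge0$.*

(i) *If $(\zeta,\pi)$ is an $\varepsilon$-KKT pair, then $\|\mu\|\le C$, and there is a KKT point $(x,z^*)$ with the same weight and $\|z^*-z\|\le C\varepsilon$.*

(ii) *If $\zeta$ is a KKT point with weight $\lambda$, then every $z'\in\Omega$ feasible for $x'$ satisfies*
$$\langle\lambda,f(x',z')-f(x,z)\rangle\ge\tfrac\sigma2\|z'-z\|^2-C\|x'-x\|. \tag{3.1}$$
*In particular, a KKT point near $\bar\zeta$ is determined by its parameter and weight.*

(iii) *If (A3) holds, then $\Sigma=\operatorname{Graph}E$ near $\bar\zeta$.*

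*Proof.* Pairing $\nabla_zL$ with $d_0$ bounds $\mu$. Hence $\operatorname{dist}(\pi,\Pi)\to0$ as $(\zeta,\varepsilon)\to(\bar\zeta,0)$.

By (A2), for each $\pi\in\Pi$ the matrix
$$\nabla^2_{zz}L(\bar\zeta,\pi)+c\sum_{i\in I}\mu_i\nabla_zg_i(\bar\zeta)^{T}\nabla_zg_i(\bar\zeta)$$
is positive definite for large $c$. This property is open in $\pi$ and persists as $c$ increases, so one $c$ works on all of $\Pi$. Replace $g_i$ by $(\exp(cg_i)-1)/c$ and $\mu_i$ by $\mu_i\exp(-cg_i)$. This preserves feasibility, $\Sigma$, $\Pi$ and the weights, and changes $\varepsilon$ by a bounded factor. We may thus assume that $L(x,\cdot,\pi)$ is $\sigma$-strongly convex on a ball $\Omega$ for $x$ near $\bar x$ and $\pi$ near $\Pi$. We take $\Omega$ so small that the constraints outside $I$ are inactive there.

For (ii), observe that
$$\langle\lambda,f(x',z')\rangle\ge L(x',z',\pi)\ge L(x,z',\pi)-C\|x'-x\|,$$
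and apply strong convexity at $z$. Uniqueness follows by using (3.1) in both directions.

For (i), (A1) provides points $\hat z$ feasible for $x$ with $\hat z\to\bar z$ as $x\to\bar x$. Let $z^*$ minimize $\langle\lambda,f(x,\cdot)\rangle$ over the feasible part of $\Omega$, and put $r=\|z^*-z\|$. Then
$$\langle\lambda,f(x,\hat z)\rangle\ge L(x,z^*,\pi)\ge L(x,z,\pi)-\varepsilon r+\tfrac\sigma2r^2.$$
Thus $r\to0$ uniformly as $(\zeta,\varepsilon)\to(\bar\zeta,0)$. So $z^*$ is interior to $\Omega$ and has a multiplier $\pi^*=(\lambda,\mu^*)$ near $\Pi$. Add the last inequality above to $L(x,z,\pi^*)\ge L(x,z^*,\pi^*)+\frac\sigma2r^2$. This gives
$$\sigma r^2\le\varepsilon r+\sum_{i\in I}(\mu_i^*-\mu_i)g_i(\zeta)\le\varepsilon r+C\varepsilon^2, \tag{3.2}$$
whence $r\le C\varepsilon$.

For (iii), let $\zeta\in\Sigma$ be near $\bar\zeta$, and let $z'$ be feasible with $f(x,z')\in f(x,z)-K$. Then $z'\in\Omega$ by (A3), and (3.1) forces $z'=z$. □

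We next compare $\Sigma$ with a linearized problem. For scalar problems, the idea of measuring distance to the solutions by the step of such a subproblem appears in [15]. A related multiobjective subproblem appears in [16]. Given $\zeta$, consider the following system in $\delta=(\xi,d)\in U\times Z$ and $\pi\in\Lambda\times\mathbb R_+^I$:
$$d+\nabla_zL(\zeta,\pi)=0,\qquad \ell_i:=g_i(\zeta)+\nabla g_i(\zeta)\delta\le0,\qquad \mu_i\ell_i=0\quad(i\in I). \tag{3.3}$$

**Proposition 3.2.** *Assume (A1) and (A2), and let $\zeta$ be near $\bar\zeta$.*

(i) *If $\delta^*=(\xi,d^*)$ is small and $\zeta+\delta^*$ is a KKT point with weight $\lambda$, then (3.3) has a solution with the same $\xi$ and $\lambda$, with $\|\delta\|\le C\|\delta^*\|$ and $\|\mu\|\le C$.*

(ii) *If $(\delta,\pi)$ solves (3.3) and $\delta$ is small, there is a KKT point $\zeta+\delta^*$ with the same $\xi$ and $\lambda$, and with $\|\delta^*\|\le C\|\delta\|$.*

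*Consequently, $\operatorname{dist}(\zeta,\Sigma)$ and the infimum of $\|\delta\|$ in (3.3) agree up to constant factors.*

*Proof.* (i) For fixed $\xi$ and $\lambda$, (3.3) is the optimality system for minimizing
$$\tfrac12\|d\|^2+\langle\lambda,\nabla_zf(\zeta)d\rangle\quad\text{subject to }\ell_i\le0.$$
Since $d_0$ is feasible, the minimizer $d$ exists and is uniformly bounded. Pairing the first equation with $d_0$ bounds its multiplier. By Taylor's formula, $d^*$ and the multiplier at $\zeta+\delta^*$ form a $C\|\delta^*\|$-KKT pair of this quadratic program. Its Lagrangians are strongly convex, so the calculation (3.2) yields $\|d-d^*\|\le C\|\delta^*\|$.

(ii) Again $\mu$ is bounded. By Taylor's formula, $(\zeta+\delta,\pi)$ is a $C\|\delta\|$-KKT pair of (2.1). Apply Lemma 3.1(i). □

Once the active indices are fixed, (3.3) is convex jointly in the displacement, the weight and the multiplier. The next lemma shows that fractional powers can be removed from solutions of such systems.

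**Lemma 3.3.** *Let finitely many functions $\varphi_l(t,v)$ be analytic near $(0,\bar v)$ and convex in $v$. Suppose that $t_n\downarrow0$, $v_n\to\bar v$, and $\varphi_l(t_n,v_n)\le0$ for all $l$ and $n$. Then there is an analytic arc with $v(0)=\bar v$ and $\varphi_l(t,v(t))\le0$ for all $l$.*

*Proof.* Lemma 2.5 gives a Puiseux solution. Grouping its exponents modulo the integers, write it as
$$q(t)+\sum_{k=1}^{N-1}t^{-k/N}q_k(t),$$
where $q$ and the $q_k$ are analytic, $q(0)=\bar v$, and $q_k(0)=0$. For $s\in\mathbb R^{N-1}$, put
$$v_s(t)=q(t)+\sum_ks_kq_k(t).$$
We shall find a constant $s$ for which $v_s$ is a solution.

The Taylor coefficients in $t$ of $\Phi_l(t,s)=\varphi_l(t,v_s(t))$ are polynomials in $s$. Discard those $l$ for which they all vanish. For each remaining $l$, let $t^{n_l}p_l(s)$ be the first nonzero term. The polynomial $p_l$ is convex, being the limit of $t^{-n_l}\Phi_l(t,\cdot)$.

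Put $s^*(t)=(t^{-k/N})_k$. Then $\Phi_l(t,s^*(t))\le0$ and $t\|s^*(t)\|\to0$. For fixed $s$ we have $\nabla_s\Phi_l=t^{n_l}(\nabla p_l+O(t))$. The gradient inequality for convex functions therefore gives
$$p_l(s)+\nabla p_l(s)\,(s^*(t)-s)\le o(1)\qquad(t\downarrow0). \tag{3.4}$$

If $p_l$ is constant, it is negative by (3.4). Otherwise, let $k$ be the largest index such that $p_l$ depends on $s_k$. Multiplying (3.4) by $t^{k/N}$ shows that $\partial_kp_l\le0$ everywhere. A convex nonincreasing polynomial on $\mathbb R$ is affine, so $\partial_k^2p_l=0$. The Hessian of $p_l$ is positive semidefinite, so its entire $k$th row vanishes. Thus
$$p_l(s)=\tilde p_l(s_1,\dots,s_{k-1})-c_ls_k,\qquad c_l>0.$$
Choosing $s_1,s_2,\dots,s_{N-1}$ successively large enough makes every $p_l(s)$ negative. Then $v_s$ satisfies all the inequalities for small $t$. □

We can now prove the main result.

**Theorem 3.4.** *Let $K$ be admissible, let $f$ and the $g_i$ be analytic near $\bar\zeta$, and assume (A1) and (A2). Let $m\ge0$ be an integer and let $\eta=(\eta_x,\eta_z)$ be an analytic arc with $\eta(0)=\bar\zeta$. Suppose that there are $t_n\downarrow0$ and $\zeta_n=(x_n,z_n)\in\Sigma$ with*
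$$\zeta_n=\eta(t_n)+o(t_n^m).$$
*Then $\Sigma$ contains an analytic arc*
$$(x(t),z(t))=\eta(t)+O(t^{m+1}). \tag{3.5}$$
*If $x_n=\eta_x(t_n)$ for all $n$, one can take $x(t)=\eta_x(t)$. Under (A3), the same statements hold with $\operatorname{Graph}E$ in place of $\Sigma$.*

*Proof. Step 1: choosing the parameter and the weight.* Let $\lambda_n$ be a weight of $\zeta_n$. By Proposition 3.2(i), system (3.3) at $\eta(t_n)$ has solutions $(\delta_n,\pi_n)$ with weights $\lambda_n$, bounded multipliers, and $\delta_n=o(t_n^m)$. Pass to a subsequence on which $\pi_n\to\bar\pi$ and $J=\{i:\ell_i=0\}$ is constant.

In (3.3), put $\zeta=\eta(t)$ and $\delta=t^m\omega$. Replace the conditions on $\ell_i$ and $\mu_i$ by
$$\ell_i=0\le\mu_i\quad(i\in J),\qquad \ell_i\le0=\mu_i\quad(i\in I\setminus J).$$
Apart from $\lambda\in\Lambda$, all conditions are now affine in $v=(\omega,\pi)$, with coefficients analytic in $t$. Since $K$ is admissible, Lemma 3.3 applies with $\bar v=(0,\bar\pi)$. It gives an analytic solution with $\delta(t)=(\xi(t),d(t))=O(t^{m+1})$.

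Put $x(t)=\eta_x(t)+\xi(t)$. Proposition 3.2(ii) yields KKT points $(x(t),z(t))$ satisfying (3.5), with analytic parameter $x(t)$ and analytic weight $\lambda(t)$.

Two additional affine conditions may be imposed in this construction. If $x_n=\eta_x(t_n)$, we may require $\xi=0$. If $\lambda_n=\lambda^\circ(t_n)$ for an analytic arc $\lambda^\circ$, we may require $\lambda=\lambda^\circ(t)$.

*Step 2: the solution is analytic.* Apply Lemma 2.5 to the KKT system in $(t,z,\mu)$ with parameter $x(t)$ and weight $\lambda(t)$. This is possible because the multipliers are bounded. By the uniqueness in Lemma 3.1(ii), $z(t)$ is a Puiseux arc.

Suppose that it has a noninteger exponent. Write
$$z(t)=q(t)+t^\alpha w+o(t^\alpha),$$
where $q$ is a polynomial, $w\ne0$, and $\alpha>0$ is the first such exponent. Apply Step 1 to the arc $(x(t),q(t))$ and the integer $\lfloor\alpha\rfloor$, imposing both additional conditions. We obtain KKT points with parameter $x(t)$ and weight $\lambda(t)$ whose decisions are $q(t)+O(t^{\lfloor\alpha\rfloor+1})$. By uniqueness these decisions equal $z(t)$, which contradicts $w\neq0$.

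The last assertion follows from Lemma 3.1(iii). □

We turn to the computation of the derivatives. Let $K$ be admissible and let the data be $C^{2m}$. Let $\hat f$ and $\hat g_i$ be their Taylor polynomials of degree $2m$ at $\bar\zeta$, with Lagrangian $\hat L$. Fix a polynomial arc $\gamma$ of degree less than $m$ with $\gamma(0)=\bar\zeta$. For $J\subseteq I$, define
$$P_J(t)=\bigl\{(\pi,\,t^{-m}\nabla_z\hat L(\gamma(t),\pi)):\ \pi\in\Lambda\times\mathbb R^I_+,\ \mu_i=0\text{ for }i\notin J\bigr\}.$$
Let $Q_J(t)$ be the set of $(\omega,b)\in(U\times Z)\times\mathbb R^I$ such that
$$\hat g_i(\gamma(t))+t^m\nabla\hat g_i(\gamma(t))\omega+t^{2m}b_i\le0\quad(i\in I),$$
with equality for $i\in J$. By Lemma 3.3, these sets converge as $t\downarrow0$ to closed convex sets $P_J$ and $Q_J$, possibly empty.

For polyhedral $K$, the limits are polyhedra obtainable in finitely many steps. Indeed, suppose that one of these sets is nonempty for small $t$. Fourier–Motzkin elimination expresses the maximum-norm distance to it as a finite maximum of affine functions with coefficients rational in $t$. Their linear parts are bounded because the distance is $1$-Lipschitz, so one can pass to the limit in each of them.

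Finally, put
$$H(\pi)=\nabla_\zeta\nabla_zL(\bar\zeta,\pi),\qquad R(\omega)=\bigl(\tfrac12\nabla^2g_i(\bar\zeta)[\omega,\omega]\bigr)_{i\in I}.$$

**Theorem 3.5.** *Let $K$ be admissible, let the data be $C^{2m}$ with $m\ge1$, and assume (A1)–(A3).*

(i) *We have $D^{b(m)}E(\gamma)=D^{(m)}E(\gamma)$, and their common graph is*
$$\bigcup_{J\subseteq I}\bigl\{\omega:\ (\omega,R(\omega))\in Q_J,\ \ (\pi,-H(\pi)\omega)\in P_J\text{ for some }\pi\bigr\}. \tag{3.6}$$

(ii) *If the data are $C^{2m+2}$, then $D^{b(m+1)}E(\gamma+t^m\omega)$ has nonempty graph for every $\omega$ in (3.6).*

(iii) *If the data are analytic, every $\omega$ in (3.6) is realized.*

*Proof.* Suppose that $C^{2k}$ data are replaced by their Taylor polynomials of degree $2k$. This preserves (A1) and (A2). A KKT pair of either problem at $\zeta$ is an $o(\|\zeta-\bar\zeta\|^k)$-KKT pair of the other. By Lemma 3.1(i), the two KKT sets have the same adjacent and contingent sets of orders at most $k$. Parts (ii) and (iii) now follow from Theorem 3.4. In (i), we may work with $\Sigma$ and with the polynomial data $\hat f,\hat g_i$.

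Let $\zeta_n=\gamma(t_n)+t_n^m\omega_n\in\Sigma$ with $\omega_n\to\omega$. Along a subsequence, the multipliers $\pi_n$ converge to some $\pi$, and the active set $J$ is constant. Taylor's formula gives
$$\begin{aligned}
\nabla_zL(\zeta_n,\pi_n)&=\nabla_zL(\gamma(t_n),\pi_n)+t_n^mH(\pi)\omega+o(t_n^m),\\
g_i(\zeta_n)&=g_i(\gamma(t_n))+t_n^m\nabla g_i(\gamma(t_n))\omega_n+t_n^{2m}R_i(\omega)+o(t_n^{2m}).
\end{aligned}\tag{3.7}$$
Hence the graph of the contingent derivative lies in (3.6).

Conversely, let $\omega,J,\pi$ be as in (3.6). Choose $(\pi(t),a(t))\in P_J(t)$ tending to $(\pi,-H(\pi)\omega)$, and $(\omega(t),b(t))\in Q_J(t)$ tending to $(\omega,R(\omega))$. The expansions (3.7) show that $(\gamma(t)+t^m\omega(t),\pi(t))$ is an $o(t^m)$-KKT pair. By Lemma 3.1(i), $\omega$ lies in the graph of the adjacent derivative. □

**Remark 3.6.** When $K$ is the nonnegative orthant, Theorem 3.4 and Theorem 3.5(ii), (iii) remain true under a weaker form of (A2). Positivity is needed only for those $d$ that also satisfy $\nabla_zf_j(\bar\zeta)d=0$ whenever $\lambda_j>0$. To see this, replace $f_j$ by $(\exp(c(f_j-\bar y_j))-1)/c$. This preserves $E$, $\Sigma$, $\Pi$ and (A3), and the compactness argument of Lemma 3.1 gives (A2) for large $c$. Thus solutions that minimize no weighted sum are also covered.

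The next example shows that the orders of smoothness in Theorem 3.5 are needed. It is a variant of Robinson's example [12].

**Example 3.7.** Let $K=\mathbb R_+$ and $a(0)=b(0)=0$, and consider
$$\text{minimize }\ \tfrac12z_1^2+z_2\quad\text{subject to }\ \pm(a(x)z_1-b(x))\le z_2. \tag{3.8}$$
Assumptions (A1)–(A3) hold at the origin. For $a\ne0$, the optimal $z_1$ is the projection of $b/a$ onto $[-|a|,|a|]$, and $z_2=|az_1-b|$.

For $a=x^m$ and $b=cx^{2m}$ with $|c|\le1$, the solution is $(cx^m,0)$. Hence derivatives of the data of order below $2m$ do not determine $D^{b(m)}E$.

For $a=x^{m+1}$ and $b=x^{2m+2}\sin\log|x|$, the data are $C^{2m+1}$ and $z_1=x^{m+1}\sin\log|x|$. The arc $(t,0,0)$ is within $o(t^m)$ of the graph, but the adjacent derivative of order $m+1$ along it is empty.

Assumption (A2) cannot simply be omitted either, since $z^4/4-x^4z$ has the minimizer $|x|^{4/3}$. We now show that the ordering cone must also be restricted.

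**Theorem 3.8.** *Let $K$ be semialgebraic and have a nonpolyhedral face $G\ne K$. Then there is an unconstrained polynomial problem as in Remark 2.4, with $U=\mathbb R$ and $Z=\mathbb R^3$, for which some element of an adjacent derivative of $E$ has no continuation to the next order.*

*Proof.* A dense part of the relative boundary of $G$ is a finite union of connected semialgebraic analytic hypersurfaces of $\operatorname{span}G$ (see [17]). They are not all flat, since $G$ is not polyhedral. Choose a smooth boundary point $k$, a tangent direction $k'$ of nonzero curvature at $k$, and $k_0\in\operatorname{ri}G$. These vectors span a three-dimensional space $V$. For small $s$ and $\nu$,
$$k+sk'+\nu k_0\in K\iff \nu\ge h(s),$$
where $h$ is convex, analytic and semialgebraic, with $h(0)=h'(0)=0<h''(0)$.

Let $\Lambda_0$ be the image of $\Lambda$ under
$$\lambda\mapsto(a,b,c)=(\langle\lambda,k_0\rangle,\langle\lambda,k\rangle,\langle\lambda,k'\rangle).$$
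Since $G$ is a proper face, $0\in\Lambda_0$. On $\Lambda_0$ we have $|c|\le Ca$, and $b+sc+h(s)a\ge0$ for small $|s|$. Taking $s$ to be a small fixed multiple of $-c/a$ when $a>0$, we get
$$c^2\le Cab\quad\text{on }\Lambda_0. \tag{3.9}$$

The functional on $V$ with coordinates $(1,\,sh'(s)-h(s),\,-h'(s))$ supports $K\cap V$ at $k+sk'+h(s)k_0$. Add to it $s^2$ times the restriction of a fixed element of $\operatorname{int}K^+$. For small $s>0$ this gives a point
$$\psi(s)=\bigl(1+O(s^2),\ O(s^2),\ -h''(0)s+O(s^2)\bigr)$$
interior to the dual of $K\cap V$ in $V$. That dual is $\operatorname{cl}(\mathbb R_+\Lambda_0)$, so $\psi(s)\in\mathbb R_+\Lambda_0$. The largest $\theta$ with $\theta\psi(s)\in\Lambda_0$ is a positive semialgebraic function of $s$. It is therefore at least $s^{2N}$ for some integer $N\ge0$ and all small $s>0$. Put $s=t^{1/2}$ and take a suitable $\theta$ of order $t^{N+1/2}$. We obtain points of $\Lambda_0$ with
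$$a=O(t^{N+1/2}),\qquad b=O(t^{N+3/2}),\qquad c=-t^{N+1}. \tag{3.10}$$

Now let
$$f(x,z)=\tfrac12\|z\|^2e-xz_1k_0-z_2k-z_3k'.$$
Then $E(x)=\{(xa,b,c):(a,b,c)\in\Lambda_0\}$. Let $\rho(t)$ be the distance from $(0,0,-t^{N+1})$ to $E(t)$. By (3.10), $\rho=O(t^{N+3/2})$. By (3.9), $(t^{N+1}-\rho)^2\le C\rho^2/t$. Thus $\rho$ has exact order $t^{N+3/2}$.

Since $E$ is Lipschitz, the distance from $(t,0,0,-t^{N+1})$ to $\operatorname{Graph}E$ has the same order. This arc therefore defines an element of the derivative of order $N+1$ with no continuation. □

**Corollary 3.9.** *Let $K$ be a symmetric cone. The conclusion of Theorem 3.5(iii) holds for all $m$ and all analytic problems satisfying (A1)–(A3) if and only if $K$ is polyhedral or linearly isomorphic to a Lorentz cone. In particular, it holds for the semidefinite order on real symmetric $n\times n$ matrices exactly when $n\le2$.*

*Proof.* Polyhedral and Lorentz cones are admissible. Every other symmetric cone is semialgebraic and has a Lorentz cone of dimension at least three as a proper face (see [18]). Apply Theorems 3.5 and 3.8. □

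For general cones, we do not close the gap between Definition 2.2 and Theorem 3.8.

## 4. Continuity of Higher-Order Adjacent Derivatives for the Solution and Weak Perturbation Maps

In this section the data are analytic and (A1)–(A3) hold. We first show that the $m$th derivative of $E$ is governed by the parameter coefficients up to order $2m$. Write $\gamma=(\gamma_x,\gamma_z)$ and define
$$\mathcal D(u_m,\dots,u_{2m})=\lim_{t\downarrow0}\ t^{-m}\Bigl(E\bigl(\gamma_x(t)+t^mu_m+\dots+t^{2m}u_{2m}\bigr)-\gamma_z(t)\Bigr).$$

**Theorem 4.1.** *Let $K$ be admissible. Then this limit exists, and*
$$D^{b(m)}E(\gamma)(u_m)=\bigcup_{u_{m+1},\dots,u_{2m}}\mathcal D(u_m,\dots,u_{2m}). \tag{4.1}$$
*Moreover, with $C$ independent of $m$ and of all the coefficients,*
$$\mathcal D(u_m,\dots,u_{2m-1},u)\subseteq\mathcal D(u_m,\dots,u_{2m-1},u')+C\|u-u'\|^{1/2}\mathbb B. \tag{4.2}$$

*Proof.* The limit exists by the fixed-parameter part of Theorem 3.4. A KKT pair at $(x,z)$ is a $C\|x-x'\|^{1/2}$-KKT pair at $(x',z)$. Near $\bar\zeta$, Lemma 3.1 therefore gives
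$$\operatorname{dist}(z,E(x'))\le C\|x-x'\|^{1/2}\qquad(z\in E(x)). \tag{4.3}$$
Dividing by $t^m$ and passing to the limit proves (4.2).

In (4.1), the inclusion $\supseteq$ is clear. For the other, realize an element of the left side by an analytic arc $(x(t),z(t))$, and truncate $x(t)$ after order $2m$. By (4.3), there are efficient solutions for the truncated parameter within $O(t^{m+1/2})$ of $z(t)$. □

The union in (4.1) need not be lower semicontinuous in $u_m$.

**Example 4.2.** In (3.8), take $x=(a,b)\in\mathbb R^2$ and $\gamma\equiv0$. For every $m$,
$$D^{b(m)}E(\gamma)(1,0)=[-1,1]\times\{0\},\qquad D^{b(m)}E(\gamma)(1,\beta)=\{(1,\beta)\}\quad(\beta>0).$$

A condition on the constraints alone restores continuity.

**Theorem 4.3.** *Let $K$ be admissible. Suppose that the $g_i$, $i\in I$, do not depend on $x$, or that their gradients $\nabla_zg_i(\bar\zeta)$ are linearly independent. Let $G=E$ with $\gamma(0)=\bar\zeta$, or $G=S$ with $\gamma(0)=(\bar x,\bar y)$. Then*
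$$D^{b(m)}G(\gamma)(u)\subseteq D^{b(m)}G(\gamma)(u')+C\|u-u'\|\mathbb B\qquad(u,u'\in U), \tag{4.4}$$
*with $C$ independent of $m$ and $\gamma$.*

*Proof.* Let $(x,z)\in\operatorname{Graph}E$ be near $\bar\zeta$, and let $x'$ be near $\bar x$. In either case there is $z'$ with $g_i(x',z')=g_i(x,z)$ for $i\in I$ and $\|z'-z\|\le C\|x'-x\|$. Together with the old multiplier, $(x',z')$ is a $C\|x'-x\|$-KKT pair. Thus (4.3) holds with exponent $1$. By (A3), the corresponding estimate holds for $S$ near $(\bar x,\bar y)$. Rescaling and taking a subsequence, as in [4, Proposition 3.10], gives (4.4) for the contingent derivative.

Because a subsequence was taken, we must check that the two derivatives coincide. For $E$ this is Theorem 3.5. For $S$, consider the KKT system at $(x,z)$ together with
$$(x,f(x,z))=\gamma(t)+t^mp.$$
An element of the contingent derivative yields a bounded sequence of solutions $(t,p,x,z,\pi)$, with $z\to\bar z$ by (A3). Lemma 2.5 gives solutions for all small $t>0$ with the same limit of $p$. □

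When all weights are interior, $S$ needs no additional condition on the constraints or on the cone. The identity below is that of [4, Lemma 4.3]. Here it holds without minicompleteness, and its members are shown to be nonempty.

**Theorem 4.4.** *Suppose that $\lambda\in\operatorname{int}K^+$ for every $(\lambda,\mu)\in\Pi$. Let $\gamma$ have degree less than $m$, with $\gamma(0)=(\bar x,\bar y)$ and $\operatorname{dist}(\gamma(t),\operatorname{Graph}S)=o(t^{m-1})$. Then, for every $u\in U$,*
$$\emptyset\ne D^{b(m)}S(\gamma)(u)=\operatorname{Min}_KD^{b(m)}F(\gamma)(u)=\operatorname{WMin}_KD^{b(m)}F(\gamma)(u). \tag{4.5}$$
*Moreover, (4.4) holds for $G=S$, and every element of this derivative is realized.*

*Proof.* Choose a polytope $\Lambda'=\operatorname{conv}\{\lambda^j\}\subseteq\Lambda\cap\operatorname{int}K^+$ whose interior, relative to the affine hull of $\Lambda$, contains all weights at $\bar\zeta$. Following [19], consider the scalar problem with parameter $(x,y)$:
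$$\text{minimize } s\quad\text{subject to }\ \langle\lambda^j,f(x,z)-y\rangle\le s,\quad g_i(x,z)\le0. \tag{4.6}$$
Its multipliers at $(\bar x,\bar y,\bar z,0)$ are the pairs $(\theta,\mu)$ with $\theta$ in the unit simplex and $(\sum_j\theta_j\lambda^j,\mu)\in\Pi$. It satisfies (A1). It also satisfies (A2), since a direction in the relevant subspace is determined by its $z$-component.

By Lemma 3.1, for $(x,y)$ near $(\bar x,\bar y)$, problem (4.6) has a unique KKT point $(z,\tau(x,y))$ near $(\bar z,0)$, and this point tends to $(\bar z,0)$. By Theorem 3.4 with $m=0$ and the parameter prescribed, $\tau$ is analytic along analytic arcs starting at $(\bar x,\bar y)$.

The vector $\lambda=\sum_j\theta_j\lambda^j$ is a weight of $(x,z)$ in (2.1), so it lies in the relative interior of $\Lambda'$. The function $\lambda'\mapsto\langle\lambda',f(x,z)-y-\tau e\rangle$ is nonpositive on $\Lambda'$ and vanishes at $\lambda$. It therefore vanishes identically, and
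$$y+\tau(x,y)e=f(x,z)\in S(x). \tag{4.7}$$
Conversely, if $y\in S(x)$, then (A3) and the multiplier rule give a KKT point of (4.6) with $s=0$. Thus $\operatorname{Graph}S=\{\tau=0\}$ locally.

By (3.1) and (A3), every nearby $(x',y')\in\operatorname{Graph}F$ satisfies
$$\langle\lambda,y'-y\rangle\ge\tau(x,y)-C\|x'-x\|.$$
In particular, $\tau\le0$ on $\operatorname{Graph}F$. Using (4.7) at an arbitrary nearby $(x',y')$, we also obtain
$$\tau(x',y')\ge\tau(x,y)-\langle\lambda,y'-y\rangle-C\|x'-x\|.$$
Hence $\tau$ is Lipschitz and, locally, for some $c>0$,
$$\tau(x,y+se)=\tau(x,y)-s,\qquad \tau(x,y-k)\ge\tau(x,y)+c\|k\|\quad(k\in K). \tag{4.8}$$

The function $\tau(\gamma(t))$ is analytic and $o(t^{m-1})$, so it is $O(t^m)$. Therefore
$$\tau_m(u,v)=\lim_{t\downarrow0}t^{-m}\tau(\gamma(t)+t^m(u,v))$$
exists and is finite. It has the Lipschitz constant of $\tau$ and satisfies (4.8). By (4.7), the graph of $D^{b(m)}S(\gamma)$ is $\{\tau_m=0\}$, and each of its points is realized. The graph of $D^{b(m)}F(\gamma)$ contains this set and lies in $\{\tau_m\le0\}$.

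For every $v$, the point $v+\tau_m(u,v)e$ belongs to $D^{b(m)}S(\gamma)(u)$. This proves nonemptiness and (4.4). It also shows that a point with $\tau_m<0$ is not weakly minimal. A point with $\tau_m=0$ is minimal by (4.8). This proves (4.5). □

The last example shows that the hypothesis on the weights cannot be dropped. Thus continuation can fail for $S$ although it holds at every order for $E$.

**Example 4.5.** Let $K=\mathbb R^3_+$, $x\in\mathbb R$ and $z\in\mathbb R^2$, with no constraints. Take the strongly convex objectives
$$f_{1,2}=\tfrac12\|z\|^2\pm z_1(x+z_2/2),\qquad f_3=\tfrac12\|z\|^2+z_2.$$
The efficient solutions are given by
$$z_1+s(x+z_2/2)=0,\qquad z_2+sz_1/2+\nu=0,\qquad \nu\ge0,\quad |s|\le1-\nu. \tag{4.9}$$
Take $x=t$, $z_2=t^2$, $\nu=0$ and $s^2=2t/(1+t/2)$. Then $f=(0,0,t^2)+O(t^{5/2})$. Hence the arc $(t,0,0,t^2)$ defines an element of the second-order adjacent derivative of $S$ at the origin.

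A continuation to order three would give efficient points with $x=t+O(t^3)$ and $f=(0,0,t^2)+O(t^3)$. From $f_1+f_2$ and $f_3$ we would get $z_2=t^2+O(t^3)$. From $f_1-f_2$ we would get $z_1=O(t^2)$. Then (4.9) gives $s=O(t)$ and $z_2\le O(t^3)$, a contradiction.

Adding the constraint $z_2\ge-x$ does not affect this argument, and it makes $(1/3,1/3,1/3)$ a weight at the origin. So one interior weight is not enough in Theorem 4.4.

## References

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] T. Tanino, "Sensitivity analysis in multiobjective optimization," *Journal of Optimization Theory and Applications*, vol. 56, pp. 479–499, 1988.

[3] H. Kuk, T. Tanino, and M. Tanaka, "Sensitivity analysis in vector optimization," *Journal of Optimization Theory and Applications*, vol. 89, pp. 713–730, 1996.

[4] X. K. Sun and S. J. Li, "Stability analysis for higher-order adjacent derivative in parametrized vector optimization," *Journal of Inequalities and Applications*, vol. 2010, Article ID 510838, 2010.

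[5] D. T. Luc, M. Soleimani-damaneh, and M. Zamani, "Semi-differentiability of the marginal mapping in vector optimization," *SIAM Journal on Optimization*, vol. 28, pp. 1255–1281, 2018.

[6] N. X. D. Bao and T. H. Cao, "Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints," arXiv:2606.28965, 2026.

[7] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto, "Topology of Pareto sets of strongly convex problems," *SIAM Journal on Optimization*, vol. 30, pp. 2659–2686, 2020.

[8] M. Kojima, "Strongly stable stationary solutions in nonlinear programs," in *Analysis and Computation of Fixed Points*, pp. 93–138, Academic Press, New York, 1980.

[9] H. Gfrerer, "Hölder continuity of solutions of perturbed optimization problems under Mangasarian–Fromovitz constraint qualification," in *Parametric Optimization and Related Topics*, Akademie-Verlag, Berlin, 1987.

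[10] A. Shapiro, "Sensitivity analysis of nonlinear programs and differentiability properties of metric projections," *SIAM Journal on Control and Optimization*, vol. 26, pp. 628–645, 1988.

[11] D. Ralph and S. Dempe, "Directional derivatives of the solution of a parametric nonlinear program," *Mathematical Programming*, vol. 70, pp. 159–172, 1995.

[12] S. M. Robinson, "Generalized equations and their solutions, part II: applications to nonlinear programming," *Mathematical Programming Study*, vol. 19, pp. 200–221, 1982.

[13] J. Jahn, *Vector Optimization: Theory, Applications, and Extensions*, Springer, Berlin, 2004.

[14] S. Łojasiewicz, *Ensembles semi-analytiques*, IHÉS, Bures-sur-Yvette, 1965.

[15] D. Drusvyatskiy and A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Mathematics of Operations Research*, vol. 43, pp. 919–948, 2018.

[16] J. Fliege and B. F. Svaiter, "Steepest descent methods for multicriteria optimization," *Mathematical Methods of Operations Research*, vol. 51, pp. 479–494, 2000.

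[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[18] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Clarendon Press, Oxford, 1994.

[19] A. Pascoletti and P. Serafini, "Scalarizing vector optimization problems," *Journal of Optimization Theory and Applications*, vol. 42, pp. 499–524, 1984.
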